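\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dis}{\operatorname{Dis}}
\newcommand{\Reg}{\operatorname{Reg}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Fast Rates for the Regret of Reinforcement Learning\\ at Every Instance}
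\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast regret rates for reinforcement learning in continuous state spaces usually rest on a gap, margin or curvature condition on the optimal quality function $Q^*$, together with Bellman completeness. We determine the rates that hold at every instance without these conditions. We assume that state distributions have bounded densities, that the whole state space can be reached, and that $Q^*$ lies in a \emph{tame} class, such as the class of neural networks of all sizes. For the online problem, we give one algorithm whose regret over $T$ episodes is $O(T^{2/5}\log T)$ on every such instance, and we prove that the exponent $2/5$ is optimal. For the offline problem with $n$ transitions of full support, the optimal rate is $1/n$. Online, the form of the class matters: analytic classes admit polylogarithmic regret when the initial density is positive, while ReLU networks force regret $T^{1/3}$. Constants depend on the instance. The upper bounds come from a geometric theorem: every tame family splits into finitely many strata, and along its own stratum each member satisfies a margin condition with exponent one.
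\end{abstract}

\section{Introduction}

In reinforcement learning (RL), we seek a good policy for an unknown Markov decision process (MDP), either from $n$ logged transitions (offline) or from $T$ episodes of interaction (online). Under structural conditions on the function class, worst-case theory gives regret of order $1/\sqrt n$ for the first problem and cumulative regret of order $\sqrt T$ for the second. On a fixed instance, learning is often much faster.

\citet{hku} explained this in the offline problem by a \emph{margin condition}: the probability of a state where the best action leads by a positive amount at most $\delta$ is $O(\delta^\alpha)$. Under this condition and Bellman completeness, linear fitted $Q$-iteration (FQI) has regret $O(n^{-(1+\alpha)/2})$. They argue that $\alpha=1$, and hence the rate $1/n$, is typical of continuous state spaces. Their work leaves three matters open. First, the margin is a hypothesis on the unknown $Q^*$, and $\alpha$ can be arbitrarily close to zero even for polynomials. Second, for nonlinear classes their rate at $\alpha=1$ is $n^{-2/3}$, still under completeness. Third, they ask for instance-dependent online regret bounds between polylogarithmic and square-root order.

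In this paper, we ask what a single algorithm can achieve at \emph{every} instance, with constants that may depend on the instance. We assume no margin, no completeness, and no bound on a Bellman rank or eluder dimension. The dynamics need only have bounded densities and reach the whole state space, and $Q^*$ need only belong to a tame class, for example by being a neural network of unknown size. We prove the following.
\begin{enumerate}
\item Online, regret $O(T^{2/5}\log T)$ is attainable at every instance (Theorem~\ref{thm:online}). No algorithm attains $o(T^{2/5})$, even on a one-parameter family (Theorem~\ref{thm:lower}).
\item Offline, with data of full support, regret $O(1/n)$ is attainable at every instance (Theorem~\ref{thm:offline}), and this too is optimal. In the linear setting of \citet{hku}, we also get a finite-sample bound in which a distance that is always positive replaces the margin condition (Corollary~\ref{cor:fqi}).
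\item For analytic classes and a positive initial density, online regret is polylogarithmic at every instance (Theorem~\ref{thm:analytic}). For ReLU networks it is at least $T^{1/3}$, even when $\alpha=1$ (Theorem~\ref{thm:lower}). So online rates cannot in general be found by summing offline rates.
\end{enumerate}
These results are statistical. We do not claim that the algorithms are computationally efficient, and apart from Section~\ref{sec:strat} we do not quantify how the constants depend on the instance.

\subsection{Set Up}

The state space is $\S=[-1,1]^d$, with uniform probability measure $\lambda$. The action space $\A$ is finite and ordered. Rewards lie in $[-1,1]$ and have mean $r(s,a)$. The transition kernel is $P(\cdot\mid s,a)$, the initial distribution is $\mu$, and the discount factor is $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$.

A policy $\pi$ has value $V^\pi=\E^\pi\sum_{t\ge0}\gamma^tr_t$, quality function $Q^\pi$, and occupancy distribution $d^\pi=(1-\gamma)\sum_t\gamma^t\pr^\pi(s_t\in\cdot)$. The optimal value is $V^*$, and $Q^*$ is the bounded fixed point of
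\[
\T f(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot\mid s,a)}\max_{a'}f(s',a').
\]
The greedy policy $\pi_f$ plays the smallest maximizer of $f(s,\cdot)$. We write $\pi^*=\pi_{Q^*}$ and $\gap(s,a)=\max_{a'}Q^*(s,a')-Q^*(s,a)$. The following assumption is in force throughout.

\begin{assumption}[Bounded densities]\label{ass:density}
The distributions $\mu$ and $P(\cdot\mid s,a)$, for all $(s,a)$, have densities with respect to $\lambda$ bounded by some unknown $\mu_{\max}<\infty$.
\end{assumption}

\paragraph{Notation} Norms without a subscript are Euclidean, $x_+=\max\{x,0\}$, and inequalities between vectors are coordinatewise. The distance to the empty set is infinite. The constants $C,c>0$ may change from line to line. They may depend on the function class, the MDP and the data distribution, but not on $n$ or $T$. Minimizers over compact sets are chosen measurably.

\subsection{The Offline and Online Problems}

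In the offline problem, we observe $n$ independent transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim\mu_b$, and return a policy $\hat\pi$. Its average regret is $\E[V^*-V^{\hat\pi}]$.

\begin{assumption}[Full support]\label{ass:support}
$\mu_b(E\times\{a\})>0$ for every action $a$ and every $E$ with $\lambda(E)>0$.
\end{assumption}

In the online problem, each episode starts from $\mu$. After each observed transition it ends with probability $1-\gamma$, so a policy $\pi$ collects expected total reward $V^\pi$. The regret after $T$ episodes is
\[
\Reg_T=TV^*-\E[\text{total reward}]=\E\sum_{\text{steps}}\gap(s,a).
\]
The second equality is the performance difference lemma \citep{kl}, and the sum runs over all steps of the $T$ episodes.

\begin{assumption}[Reachability]\label{ass:reach}
For every $E$ with $\lambda(E)>0$, some policy has $d^\pi(E)>0$.
\end{assumption}

Neither assumption involves a concentrability coefficient.

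\subsection{Tame Function Classes}

An \emph{o-minimal structure} on the real field is a collection of subsets of the spaces $\R^m$ with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\R$ are finite unions of points and intervals. We fix one such structure and call its sets, and the functions with graphs in it, \emph{definable}. The reader may take $\R_{\mathrm{an},\exp}$, which contains $\exp$ and all analytic functions restricted to compact boxes \citep{vdm}.

\begin{definition}
A \emph{tame family} is a set $\{f_w:w\in W\}$ of functions on $\S\times\A$, indexed by a closed ball $W\subset\R^p$, such that $(w,s)\mapsto f_w(s,a)$ is continuous and definable for each $a$, and $\|f_w-f_{w'}\|_\infty\le L\|w-w'\|$ for some $L$. It is \emph{analytic} if these maps extend analytically to a neighborhood of $W\times\S$. A \emph{tame} (or \emph{analytic}) \emph{class} is a countable union of tame (or analytic) families. We write $\pi_w=\pi_{f_w}$.
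\end{definition}

Any finite composition of analytic maps and maxima gives a tame family. This covers linear models with polynomial or continuous spline features. It also covers networks built from ReLU, sigmoid, $\tanh$ or GELU units, gates and softmax attention. All such networks, of all sizes and with all weights, form a single tame class.

\begin{assumption}[Realizability]\label{ass:real}
$Q^*$ belongs to a given tame class $\F$.
\end{assumption}

This does not restrict the dynamics. For any kernel $P$ and any $f\in\F$ with $\|f\|_\infty\le1/2$, the mean reward $r=f-\gamma P\max_af$ makes $Q^*=f$.

\subsection{Two Simple Examples}\label{sec:examples}

The first example shows why the margin can be dispensed with. Let $d=1$ and $\A=\{0,1\}$. Model $Q^*(s,1)-Q^*(s,0)$ by a cubic $\sum_{i\le3}w_is^i$, and suppose the truth is $(s-u)^3$ with $|u|<1$, so that $\alpha=1/3$. An error $\epsilon$ in the intercept moves the greedy threshold by $\epsilon^{1/3}$ and costs regret of order $\epsilon^{4/3}$. Among cubics with a triple root, however, the root is $-w_2/(3w_3)$, a smooth function of the coefficients. If we project the estimate onto this set before acting greedily, the threshold moves by $O(\epsilon)$ and the regret is $O(\epsilon^2)$. We show that every member of every tame family lies in a set of this kind.

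The second example shows why the online problem is harder. For $k\in\{1,2\}$ and $\theta\in[-1/2,1/2]$, let $M_{k,\theta}$ be the MDP with $\A=\{0,1\}$, $\mu=P(\cdot\mid s,a)=\lambda$, and rewards $\pm1$ with means
\begin{equation}\label{eq:hard}
r_\theta(s,0)=-\tfrac18(s^{(1)}-\theta)_+^k,\qquad r_\theta(s,1)=-\tfrac18(\theta-s^{(1)})_+^k,
\end{equation}
where $s^{(1)}$ is the first coordinate of $s$. Here $Q^*=r_\theta$ uses one ReLU unit per action if $k=1$, and one gated unit $x\cdot x_+$ per action if $k=2$. The optimal action always has mean reward zero, so information about $\theta$ comes from making mistakes. For $k=2$, locating $\theta$ to within $\epsilon$ costs regret of about $\epsilon^{-2}$, while tolerating an error $\epsilon$ costs $T\epsilon^3$. The two balance at $T^{2/5}$. We show that no tame class has a larger exponent.

\section{Fast Rates for Stratified $Q$-Greedy Policies}\label{sec:strat}

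The margin condition bounds the measure of the states where an \emph{arbitrary} small perturbation of $Q^*$ can cause a wrong decision. Our first result gives a bound of this type, with exponent one and no assumption, for perturbations within a stratum.

\begin{theorem}[Stratified margin]\label{thm:strat}
For every tame family there are a constant $N\ge1$ and a partition of $W$ into definable sets $Z_1,\dots,Z_J$, called strata, with the following properties. Each $X_j=Z_1\cup\dots\cup Z_j$ is compact. For $w\in Z_j$, let
\begin{align*}
\Gamma(w)&=\min\{1,\dist(w,X_{j-1})\}>0,\qquad X_0=\emptyset,\\
\Dis(w,\epsilon)&=\{s:\pi_{w'}(s)\ne\pi_w(s)\text{ for some }w'\in Z_j\text{ with }\|w'-w\|\le\epsilon\}.
\end{align*}
Then, for every $w\in W$ and every $\epsilon>0$,
\[
\lambda\big(\Dis(w,\epsilon)\big)\le N\epsilon/\Gamma(w).
\]
\end{theorem}

The strata depend only on the family, so the learner knows them. The theorem allows degenerate decision boundaries and exact ties on sets of positive measure. Its proof rests on the fact that a definable decision boundary can travel only a bounded distance as the parameter moves along a segment. Where its speed is monotone, that speed is at most a constant divided by the length of segment that remains.

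The next lemma converts disagreement into regret.

\begin{lemma}\label{lem:regret}
For any bounded measurable $f$, both $V^*-V^{\pi_f}$ and $\|Q^*-Q^{\pi_f}\|_\infty$ are at most $2H\mu_{\max}\|f-Q^*\|_\infty\,\lambda(\pi_f\ne\pi^*)$. In particular, if $Q^*=f_{w^*}$ and $w$ lies in the stratum of $w^*$, then for $f=f_w$ both are at most
\[
2H\mu_{\max}LN\,\|w-w^*\|^2/\Gamma(w^*).
\]
\end{lemma}

Given any estimate $\hat w\in W$ and a tolerance $\tau>0$, take the least $j$ with $\dist(\hat w,X_j)\le\tau$, and let $\tilde w$ be a point of $X_j$ nearest to $\hat w$. We call $\tilde\pi=\pi_{\tilde w}$ the \emph{stratified greedy policy}.

\begin{corollary}\label{cor:blackbox}
If $Q^*=f_{w^*}$ and $\|\hat w-w^*\|\le\tau$, then
\[
V^*-V^{\tilde\pi}\le4H\mu_{\max}L\min\{\tau,\ 2N\tau^2/\Gamma(w^*)\}.
\]
If also $2\tau<\Gamma(w^*)$, the bound holds with $\|\hat w-w^*\|$ in place of $\tau$.
\end{corollary}

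The projection thus keeps the usual slow rate and adds a quadratic one. The number $\Gamma(w^*)$ plays the role that the minimum action gap plays in tabular problems.

\subsection{Linear Fitted $Q$-Iteration as a Special Case}

Let $f_w=w^\top\phi$ with $\|w\|\le B$, where $\phi$ is continuous and definable and $\|\phi\|\le1$. Suppose that this family is closed under $\T$ and that $\E_{\mu_b}[\phi\phi^\top]\succeq\kappa I$. \citet[Section 3]{hku} show that $O(H\log n)$ iterations of linear FQI give $\hat w$ with
\begin{equation}\label{eq:hku}
\pr(\|f_{\hat w}-Q^*\|_\infty\ge\delta)\le6p\,e^{-\delta^2/a_n^2}\quad\text{for all }\delta\ge a_n,
\end{equation}
where $a_n$ is a universal constant times $p(1+B)H/(\kappa\sqrt n)$.

\begin{corollary}\label{cor:fqi}
In this setting, take $\tau=a_n\sqrt{\log(6pn)/\kappa}$. Then, for every instance and every $n$,
\[
\E[V^*-V^{\tilde\pi}]\le\frac{8H\mu_{\max}N\,a_n^2\log(6pn)}{\kappa\,\Gamma(w^*)}+\frac{2H}n.
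\]
Once $2\tau<\Gamma(w^*)$, the factor $\log(6pn)$ can be replaced by $1+\log(6p)$.
\end{corollary}

\section{Fast Rates for Bellman Residual Minimization without Completeness}\label{sec:offline}

In a general tame class, the right family is unknown and its parameters are not identifiable. We therefore cut the class into pieces on which they are.

\begin{lemma}\label{lem:pieces}
For every tame class $\F$ there is a sequence of nonempty compact sets $K_1,K_2,\dots$, each contained in one stratum of one of its families, such that:
\begin{enumerate}
\item[(i)] Every $f\in\F$ equals $f_w$ for some $j$ and $w\in K_j$, and $w\mapsto f_w$ is injective on each $K_j$.
\item[(ii)] If $w_m\to w$ in $K_j$, $t_m=\|w_m-w\|>0$, and $(w_m-w)/t_m$ converges, then $(f_{w_m}-f_w)/t_m$ converges pointwise to a function $v$. For some action $a$, $v(\cdot,a)$ is not zero $\lambda$-almost everywhere.
\item[(iii)] The set $\{a:\lambda(\pi_w=a)>0\}$ is the same for all $w\in K_j$.
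\end{enumerate}
\end{lemma}

We measure the Bellman residual by testing it against orthants:
\begin{equation}\label{eq:resid}
\hat\Err(f)=\max_{a\in\A}\ \sup_{x\in\S}\ \Big|\frac1n\sum_{i=1}^n\Big(f(s_i,a_i)-r_i-\gamma\max_{a'}f(s_i',a')\Big)\ind\{s_i\le x,\ a_i=a\}\Big|.
\end{equation}
Let $\hat\jmath$ be the least $j\le n$ with $\min_{w\in K_j}\hat\Err(f_w)\le n^{-1/4}$, or $\hat\jmath=1$ if there is none. Let $\hat w$ minimize $\hat\Err(f_w)$ over $K_{\hat\jmath}$. For the analysis, let $j^*$ be the first index such that $Q^*=f_{w^*}$ for some $w^*\in K_{j^*}$.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{ass:density}, \ref{ass:support} and \ref{ass:real}, there is a constant $C$ such that for all $n\ge1$ and $z\ge0$, with probability at least $1-e^{-z^2}-Ce^{-\sqrt n/C}$,
\[
\hat\jmath=j^*\quad\text{and}\quad\|\hat w-w^*\|\le C(1+z)/\sqrt n.
\]
\end{lemma}

Completeness is not needed because the derivative of $\T$ at $Q^*$ is again a contraction, so no direction within $K_{j^*}$ leaves the residual unchanged to first order.

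\begin{theorem}[Offline rate]\label{thm:offline}
For every instance satisfying Assumptions~\ref{ass:density}, \ref{ass:support} and \ref{ass:real}, there is a constant $C$ such that
\[
\E[V^*-V^{\pi_{\hat w}}]\le C/n\quad\text{for all }n\ge1.
\]
\end{theorem}

\section{Fast Rates for Online Reinforcement Learning}\label{sec:online}

Exploring for $n$ episodes and then committing to $\pi_{\hat w}$ gives regret of order $n+T/n$, which is no better than $\sqrt T$. To improve on this, we use the fact that Theorem~\ref{thm:strat} bounds the \emph{union} of the disagreement sets of all plausible policies. After a short exploration phase, the remaining uncertainty is confined to a small set of states. Few episodes visit this set twice, so what is left is nearly a contextual bandit problem.

We solve that problem with Exp4 \citep{auer}. Given a finite set $\Net$ of policies and any fixed sequence of contexts and loss vectors in $[0,1]^\A$, its anytime version has expected regret at most $2\sqrt{m|\A|\log|\Net|}$ against each of these policies after $m$ rounds, for every $m$ \citep[Section 4.2]{bcb}.

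The algorithm runs in blocks of $2,4,8,\dots$ episodes and starts afresh in each. A block of $T$ episodes proceeds as follows, and stops when its episodes run out.
\begin{enumerate}
\item Play uniformly random actions for $n=\lceil T^{2/5}\log T\rceil$ episodes. Compute $(\hat\jmath,\hat w)$ as in Section~\ref{sec:offline} from the last transition of each episode.
\item Set $\epsilon=T^{-1/5}\log^{1/3}T$. Let $\Net\ni\hat w$ be a maximal $1/T$-separated subset of $\{w\in K_{\hat\jmath}:\|w-\hat w\|\le\epsilon\}$, and let
\[
D=\{s:\pi_w(s)\ne\pi_{\hat w}(s)\text{ for some }w\in\Net\}.
\]
\item In each remaining episode, follow $\pi_{\hat w}$ except at the first visit to $D$. At that visit, let Exp4 with policies $\{\pi_w:w\in\Net\}$ choose the action. When the episode ends, report to it the loss $(1-r_{\mathrm{last}})/2$, where $r_{\mathrm{last}}$ is the last reward of the episode.
\end{enumerate}

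\begin{theorem}[Online rate]\label{thm:online}
For every instance satisfying Assumptions~\ref{ass:density}, \ref{ass:reach} and \ref{ass:real}, there is a constant $C$ such that this algorithm has
\[
\Reg_T\le C\,T^{2/5}\log T\quad\text{for all }T\ge2.
\]
\end{theorem}

Up to logarithms, exploration costs $\epsilon^{-2}$, the bandit problem costs $\sqrt{T\epsilon}$, and mistakes after the first visit to $D$ cost $T\epsilon^3$. All three equal $T^{2/5}$ at $\epsilon=T^{-1/5}$.

\subsection{Analytic Classes as a Special Case}

In \eqref{eq:hard}, the values of an action where it is optimal do not reveal its values elsewhere. In an analytic class they do, and good play then supplies the data that it needs.

\begin{theorem}\label{thm:analytic}
For every analytic class there is an online algorithm with the following property. For every instance that satisfies Assumptions~\ref{ass:density} and \ref{ass:real} and in which $\mu$ has an almost everywhere positive density, there is a constant $C$ such that $\Reg_T\le C\log^4T$ for all $T\ge2$.
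\end{theorem}

This applies to linear models with polynomial or trigonometric features, and to $\tanh$, sigmoid and GELU networks of unknown size.

\section{Lower Bounds}\label{sec:lower}

For each $k$, the functions in \eqref{eq:hard} form a tame family. The MDPs $M_{k,\theta}$ satisfy Assumptions~\ref{ass:density} and \ref{ass:reach}, have a positive initial density, and satisfy the margin condition with $\alpha=1/k$. The following bounds hold at fixed instances, so they apply even though our constants may depend on the instance.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $\gamma$, such that the following hold.
\begin{enumerate}
\item[(a)] For every online algorithm, $k\in\{1,2\}$ and almost every $\theta$, the regret on $M_{k,\theta}$ satisfies $\Reg_T\ge c\,T^{k/(2k+1)}$ for infinitely many $T$.
\item[(b)] For every offline algorithm and almost every $\theta$, the average regret on $M_{1,\theta}$ with uniform $\mu_b$ is at least $c/n$ for infinitely many $n$.
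\end{enumerate}
\end{theorem}

The case $k=2$ of (a) shows that Theorem~\ref{thm:online} is optimal up to its logarithm, and (b) shows that Theorem~\ref{thm:offline} is optimal. The case $k=1$ of (a) shows that Theorem~\ref{thm:analytic} fails for ReLU networks.

\section{Related Literature}

\paragraph{Fast rates in offline RL} Margin conditions come from classification \citep{at}, and \citet{farahmand} used them for greedy policies in MDPs. The closest work is \citet{hku}, and the first bound in Lemma~\ref{lem:regret} is the usual argument of this literature. \citet{dw} obtain offline regret of order $1/n$ and logarithmic online regret from stability and curvature conditions. \citet{wbg} find minimax rates for continuous actions in terms of the local geometry of $Q^*$ and the regularity of its estimate. These results have explicit constants and assume a favorable geometry, whereas ours hold for any geometry that a tame class can express.

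\paragraph{Instance-dependent online RL} Logarithmic regret with function approximation is known under a uniform action gap \citep{he,zzx}. Such a gap fails when a continuous $Q^*$ changes its optimal action on a connected state space. For contextual bandits, \citet{gz} use margin and diversity conditions, and \citet{frsx} relate gap-dependent regret to disagreement coefficients. Restricting exploration to a disagreement region is an idea from active learning \citep{hanneke}. We do not know of an earlier appearance of the exponent $2/5$ in this setting. The proof of Theorem~\ref{thm:analytic} uses a noisy form of the quadratic convergence of policy iteration \citep{pb}.

\paragraph{Realizability without completeness} Realizability alone does not give polynomial worst-case sample complexity, online \citep{weisz} or offline \citep{fksx}; see \citet{lsw} for partial coverage. This is consistent with our results, because our constants can be very large. \citet{xj21} obtain the offline rate $n^{-1/4}$ under a strong concentrability condition. The criterion \eqref{eq:resid} is an integrated conditional moment in the style of \citet{dl}. \citet{feng} and \citet{xj20} use related Bellman losses.

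\paragraph{Rates at every instance} Our notion of rate is that of universal learning \citep{bousquet}. For agnostic classification under arbitrary distributions, \citet{hm} show that even thresholds admit no fixed rate faster than $n^{-1/2}$. In active learning, \citet{balcan} split a class into countably many subclasses with good disagreement behavior, and \citet{friedman} bounds the disagreement coefficient of smooth classes under nondegeneracy conditions. Theorem~\ref{thm:strat} and Lemma~\ref{lem:pieces} supply a splitting of this kind for all tame classes. Selecting a stratum resembles Hodges' estimator and shares its lack of uniformity \citep{lp}, which the factor $1/\Gamma(w^*)$ measures.

\paragraph{Tame geometry} We use standard facts about o-minimal structures \citep{vdd,vdm}. That the fibers of a definable set move in a locally Lipschitz way along suitable strata is familiar from Verdier stratifications \citep{loi}. We give a direct proof because we need the dependence on $\Gamma$. Lemma~\ref{lem:tube} is a classical tube estimate \citep{yc}.

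\section{Proofs}

We use the following facts \citep{vdd,vdm}.
\begin{enumerate}
\item[(O1)] A set described by a first-order formula in definable sets is definable.
\item[(O2)] A definable set is a finite disjoint union of $C^1$ cells, which can be chosen so that finitely many given definable functions are $C^1$ on each. A cell is an embedded submanifold, and a coordinate projection maps it diffeomorphically onto an open set.
\item[(O3)] A definable subset of $\R^k$ has dimension less than $k$ if and only if it has empty interior, and if and only if it is null. Closure preserves dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty $Y$. If $G\subset\R^k\times\R^d$ has dimension less than $k+d$, then the set of $u$ whose fiber $G_u$ has dimension $d$ has dimension less than $k$.
\item[(O4)] In a definable family of sets, the number of connected components is bounded. In a definable family of functions of one variable, each function is piecewise $C^1$ and monotone, with a bounded number of pieces.
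\item[(O5)] One can definably choose a point from each set in a definable family of nonempty sets, and a representative from each class of a definable equivalence relation.
\end{enumerate}

\subsection{Proofs for Section~\ref{sec:strat}}

\begin{lemma}\label{lem:tube}
For every definable family of sets $G_u\subset\S$ of dimension less than $d$, there is $N_1\ge1$ such that $\lambda\{s:\dist(s,G_u)\le\delta\}\le N_1\delta$ for all $u$ and all $\delta>0$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. By (O4), there is $b$ such that each $G_u$ meets each affine subspace in at most $b$ connected components. Since $G_u$ is null, some cubic grid of mesh $\delta$ has no vertex in $G_u$.

For each closed grid cube that meets $G_u$, take a face of least dimension $j\ge1$ that meets $G_u$. The relative boundary of this face misses $G_u$. Its relative interior therefore contains a whole component of the intersection of $G_u$ with its affine hull. Only $O(\delta^{j-d})$ grid subspaces of dimension $j$ meet $\S$, and each face belongs to at most $2^d$ cubes. So $O(b\delta^{1-d})$ cubes meet $G_u$. These cubes and their neighbors cover the $\delta$-neighborhood of $G_u$.
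\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strat}]
We prove the statement with $W$ replaced by any compact definable $X\subset W$, by induction on $k=\dim X$. If $X$ is finite, take its points as strata. Now let $k\ge1$.

\paragraph{Charts.} Decompose $X$ into $C^1$ cells. At each point of a $k$-dimensional cell, choose $k$ coordinates for which the minor of a basis of the tangent space is largest in absolute value. By Cramer's rule, the tangent space is a graph over these coordinates with slopes at most one. Partition each cell according to this choice, and decompose again with the chosen coordinates listed first. Up to a set of dimension less than $k$, this writes $X$ as a finite disjoint union of sets $\psi(U)$. Here $U\subset\R^k$ is open and definable, $\psi$ is a $C^1$ inverse of a coordinate projection, and the derivative of $\psi$ has norm at most $p$.

Fix one chart, and let $O=(-1,1)^d$. Let $G$ be the set of points of $U\times O$ near which $(u,s)\mapsto\pi_{\psi(u)}(s)$ is not constant. Define
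\[
h(u,s)=\min\{1,\dist(s,G_u)\},
\]
and let $G'$ be the set of points of $U\times O$ near which $h$ is not $C^1$. The function $h$ is definable and $1$-Lipschitz in $s$. By (O2), both $G$ and $G'$ have dimension less than $k+d$. By (O3), after removing from $U$ a closed definable set of dimension less than $k$, all fibers $G_u$ and $G_u'$ have dimension less than $d$.

Then $h$ is continuous on $U\times O$. Indeed, for each $u\in U$, the function $h(\cdot,s)$ is continuous at $u$ for all $s$ in the dense set $O\setminus G'_u$, and $h$ is $1$-Lipschitz in $s$.

\paragraph{The boundary travels a bounded distance.} For $i\le k$, define the speed
\[
\ell_i(u)=\sup_{s\in O\setminus G'_u}|\partial_{u_i}h(u,s)|\in[0,\infty].
\]
We claim that there is $N_0\ge1$ such that
\begin{equation}\label{eq:length}
\int_I\ell_i\le N_0\quad\text{for every segment }I\subset U\text{ parallel to the $i$th axis}.
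\end{equation}
By (O5), there is a definable map $\sigma(u,M)\in O\setminus G_u'$, for $u\in U$ and $M>0$, with $|\partial_{u_i}h(u,\sigma)|\ge\frac12\min\{\ell_i(u),M\}$. Parametrize $I$ by arc length $t$. At all but finitely many points of $I$, the chain rule and $\|\nabla_sh\|\le1$ give
\[
\tfrac12\min\{\ell_i,M\}\le\Big|\frac{d}{dt}h(u,\sigma(u,M))\Big|+\Big\|\frac{d}{dt}\sigma(u,M)\Big\|.
\]
The function $h(u,\sigma)$ and the coordinates of $\sigma$ are bounded by one. By (O4), they are piecewise monotone on $I$, with a number of pieces bounded independently of $I$ and $M$. So the integral of the right side over $I$ is uniformly bounded. Letting $M\to\infty$ proves \eqref{eq:length}.

In particular, the definable set $\{\ell_i=\infty\}$ has empty interior. After removing one more set of dimension less than $k$, we can therefore split $U$ into finitely many open cells on which every $\ell_i$ is finite and $C^1$, and $\partial_{u_i}\ell_i$ has constant sign. From now on, each of these cells is a chart of its own.

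\paragraph{The strata.} Let $Y_1,\dots,Y_m$ be the images of all the charts. Let $X'$ be the closure of
\[
\Big(X\setminus\bigcup_lY_l\Big)\cup\bigcup_l(\overline{Y_l}\setminus Y_l).
\]
It is compact and definable, and has dimension less than $k$. List the strata of $X'$ given by the induction hypothesis, followed by $Y_1\setminus X',\dots,Y_m\setminus X'$. All initial unions are compact, because $X'$ contains each $\overline{Y_l}\setminus Y_l$.

\paragraph{The bound.} Let $w=\psi(u)\in Y\setminus X'$, where $Y=\psi(U)$ is one of the $Y_l$, and write $\Gamma=\Gamma(w)\le\dist(w,X')$. The open ball of radius $\Gamma/p$ around $u$ lies in $U$. Otherwise, follow the segment from $u$ to a nearest point outside $U$. Along it $\psi$ is $p$-Lipschitz, so it converges to a point of $\overline Y\setminus Y\subset X'$ at distance less than $\Gamma$ from $w$, which is impossible.

Set $\rho=\Gamma/(3p^{3/2})$, so that the cube $\{u':\|u'-u\|_\infty\le2\rho\}$ lies in $U$. Let $\|u'-u\|_\infty\le\rho$. Starting at $u'$, there is a segment in $U$ of length $\rho$, parallel to the $i$th axis, along which $\ell_i$ does not decrease. By \eqref{eq:length}, $\ell_i(u')\le N_0/\rho$. Almost every line parallel to the $u_i$-axis meets $G'$ in a finite set, and $h$ is continuous. Hence
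\begin{equation}\label{eq:hlip}
|h(u',s)-h(u,s)|\le kN_0\|u'-u\|_\infty/\rho\quad\text{for all }s\in O\text{ and }\|u'-u\|_\infty\le\rho.
\end{equation}

Put $\delta=kN_0\epsilon/\rho$, and let $N_1$ be the constant of Lemma~\ref{lem:tube} for the family $(G_u)$. If $\delta\ge1$, then trivially $\lambda(\Dis(w,\epsilon))\le N_1\delta$. Suppose $\delta<1$, so that $\epsilon<\rho$. If $s\in O\cap\Dis(w,\epsilon)$, then $\pi_{\psi(u')}(s)\ne\pi_{\psi(u)}(s)$ for some $u'$ with $\|u'-u\|_\infty\le\epsilon$. The segment from $u$ to $u'$ then contains a point $u''$ with $(u'',s)\in G$, so $h(u'',s)=0$. By \eqref{eq:hlip}, $\dist(s,G_u)\le\delta$. Lemma~\ref{lem:tube} again gives $\lambda(\Dis(w,\epsilon))\le N_1\delta$.

Finally, $N_1\delta\le3p^{5/2}N_0N_1\epsilon/\Gamma$. Take $N$ to be the largest of the finitely many constants that arise from the charts and from the induction hypothesis.
\end{proof}

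\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\pi=\pi_f$. The performance difference lemma gives
\begin{align*}
V^*-V^\pi&=\E^\pi\sum_{t\ge0}\gamma^t\gap(s_t,a_t),\\
Q^*(s,a)-Q^\pi(s,a)&=\E^\pi\Big[\sum_{t\ge1}\gamma^t\gap(s_t,a_t)\ \Big|\ s_0=s,a_0=a\Big].
\end{align*}
Each state in these sums has density at most $\mu_{\max}$. Since $\pi$ is greedy for $f$, we have $\gap(s,\pi(s))\le2\|f-Q^*\|_\infty\ind\{\pi(s)\ne\pi^*(s)\}$. This proves the first bound. The second follows from Theorem~\ref{thm:strat} with $\epsilon=\|w-w^*\|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blackbox}]
We have $\|\tilde w-w^*\|\le2\tau$, so Lemma~\ref{lem:regret} bounds the regret by $4H\mu_{\max}L\tau$. This proves the claim if $2\tau\ge\Gamma(w^*)$. Otherwise, let $w^*\in Z_j$. Then $\dist(\hat w,X_j)\le\tau<\dist(\hat w,X_{j-1})$. So $\tilde w\in Z_j$ and $\|\tilde w-w^*\|\le2\|\hat w-w^*\|$, and both bounds of Lemma~\ref{lem:regret} apply.
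\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fqi}]
Feature coverage gives $\kappa\|\hat w-w^*\|^2\le\|f_{\hat w}-Q^*\|_\infty^2$. By \eqref{eq:hku}, $\|\hat w-w^*\|>\tau$ has probability at most $1/n$, and the regret is always at most $2H$. Now apply Corollary~\ref{cor:blackbox}. For the last claim, integrate \eqref{eq:hku} to get $\E\|f_{\hat w}-Q^*\|_\infty^2\le a_n^2(1+\log(6p))$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:offline}}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
It suffices to treat one family. Extend $f_w$ to all $w\in\R^p$ by first projecting $w$ onto $W$. The extension is definable and $L$-Lipschitz. By (O4), the limit
\[
\dot f_{w,u}(s,a)=\lim_{t\downarrow0}\frac{f_{w+tu}(s,a)-f_w(s,a)}t
\]
always exists. By the Lipschitz property, it is also the limit of $(f_{w_m}-f_w)/t_m$ whenever $t_m\to0^+$ and $(w_m-w)/t_m\to u$. Call $u\ne0$ \emph{invisible} at $w$ if $\dot f_{w,u}(\cdot,a)=0$ almost everywhere for every $a$. By (O1) and (O3), this is a definable condition.

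By (O5), choose a definable $W_0\subset W$ that contains exactly one parameter for each function of the family. We claim that every definable $Y\subset W_0$ is a finite union of embedded $C^1$ manifolds with no invisible tangent vectors. We use induction on $\dim Y$, and may assume that $Y$ is a cell of positive dimension.

Suppose that the set of points of $Y$ with an invisible tangent vector has full dimension. By (O5) and (O2), there is then a continuous field of invisible tangent vectors on a nonempty open subset of $Y$. By Peano's theorem, it has a nonconstant $C^1$ integral curve $w(t)$ in $Y$. For each $(s,a)$, the function $t\mapsto f_{w(t)}(s,a)$ is locally Lipschitz, with right derivative $\dot f_{w(t),w'(t)}(s,a)$. By Fubini's theorem, $f_{w(t)}=f_{w(0)}$ almost everywhere, and hence everywhere by continuity. This contradicts the choice of $W_0$. So the set has lower dimension. Remove its closure from $Y$, and apply the induction hypothesis to the removed part. This proves the claim.

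Now partition $W_0$ according to the stratum of $w$ and the set $\{a:\lambda(\pi_w=a)>0\}$. This is a finite definable partition, by (O3). Apply the claim to each part, and write each resulting manifold as a countable union of compact sets. Properties (i) and (iii) are clear. Property (ii) holds because a limit of secant directions of an embedded $C^1$ manifold is a tangent vector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The population version of \eqref{eq:resid} is
\[
\Err(f)=\max_{b\in\A}\sup_{x\in\S}\big|\E_{(s,a)\sim\mu_b}[(f-\T f)(s,a)\,\ind\{s\le x,\ a=b\}]\big|.
\]
It is continuous in the supremum norm, and $\Err(Q^*)=0$.

\paragraph{Identification.} Orthants determine a finite signed measure. So $\Err(f)=0$ implies $f=\T f$ almost everywhere under $\mu_b$. By Assumption~\ref{ass:support}, this holds $\lambda$-almost everywhere for each action. If $f\in\F$, then $f-Q^*$ is continuous, so $\|f-Q^*\|_\infty\le\|\T f-\T Q^*\|_\infty\le\gamma\|f-Q^*\|_\infty$ and $f=Q^*$. By compactness, there is $c_0>0$ such that $\Err(f_w)\ge c_0$ for all $w\in K_j$ and $j<j^*$.

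\paragraph{Linear growth.} We claim that, for some $c>0$,
\begin{equation}\label{eq:growth}
\Err(f_w)\ge c\|w-w^*\|\quad\text{for all }w\in K_{j^*}.
\end{equation}
Otherwise there are $w_m\in K_{j^*}$ with $t_m=\|w_m-w^*\|>0$ and $\Err(f_{w_m})/t_m\to0$. By compactness, identification and injectivity, $w_m\to w^*$. Along a subsequence, $(f_{w_m}-Q^*)/t_m$ converges boundedly and pointwise to a function $v$ as in Lemma~\ref{lem:pieces}(ii). Since $\A$ is finite,
\[
\frac{\max_af_{w_m}(s,a)-\max_aQ^*(s,a)}{t_m}\ \to\ \bar v(s):=\max_{a:\,\gap(s,a)=0}v(s,a).
\]
By dominated convergence, $v-\gamma P\bar v$ has $\mu_b$-integral zero on every orthant, for every action. As above, $v=\gamma P\bar v$ holds $\lambda$-almost everywhere. The transitions have densities, so the essential supremum of $\max_a|v(\cdot,a)|$ is at most $\gamma$ times itself. Thus $v=0$ almost everywhere, which contradicts Lemma~\ref{lem:pieces}(ii).

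\paragraph{Concentration.} Let $\xi_n$ be the supremum of $|\hat\Err(f_w)-\Err(f_w)|$ over $w\in K_j$ and $j\le j^*$. The summands in \eqref{eq:resid} are uniformly bounded on this range. Each is the product of an orthant indicator and a function that is Lipschitz in a bounded finite-dimensional parameter. Their uniform $L_2$ covering numbers are therefore polynomial. Dudley's entropy bound and the bounded differences inequality \citep[Chapters 2, 4 and 5]{wainwright} give
\begin{equation}\label{eq:conc}
\pr\big(\xi_n>C(1+z)/\sqrt n\big)\le e^{-z^2}\quad\text{for all }z\ge0.
\end{equation}
In particular, $\pr(\xi_n>n^{-1/4})\le Ce^{-\sqrt n/C}$.

Suppose $n\ge j^*$, $2n^{-1/4}<c_0$ and $\xi_n\le n^{-1/4}$. Then $K_{j^*}$ passes the test that defines $\hat\jmath$, and no earlier piece does. So $\hat\jmath=j^*$ and $\Err(f_{\hat w})\le2\xi_n$. Now apply \eqref{eq:growth} and \eqref{eq:conc}. The finitely many remaining values of $n$ are covered by increasing $C$.
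\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
The piece $K_{j^*}$ lies in one stratum. By Lemmas~\ref{lem:regret} and \ref{lem:est}, the regret exceeds $C(1+z)^2/n$ with probability at most $e^{-z^2}+Ce^{-\sqrt n/C}$. It never exceeds $2H$. Integrating this tail gives the result.
\end{proof}

\subsection{Proofs for Section~\ref{sec:online}}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Gaps are nonnegative and block lengths double. It therefore suffices to prove the bound for one complete block of large length $T$.

\paragraph{Exploration.} Step 1 has regret at most $2Hn$. The last transitions of its episodes form an offline sample, with states drawn from the occupancy distribution of the uniform policy and with uniform actions. For any policy $\pi$, we have $\pr^\pi(s_t\in E)\le|\A|^t\,\pr^{\mathrm{unif}}(s_t\in E)$. So Assumption~\ref{ass:reach} implies Assumption~\ref{ass:support} for this sample. Since $\epsilon\sqrt n\ge\log^{5/6}T$, Lemma~\ref{lem:est} shows that
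\begin{equation}\label{eq:good}
\hat\jmath=j^*\quad\text{and}\quad\|\hat w-w^*\|\le\epsilon
\end{equation}
with probability at least $1-1/T$. The complementary event contributes at most $2H$ to the regret. From now on, condition on an outcome of Step 1 that satisfies \eqref{eq:good}, and write $\hat\pi=\pi_{\hat w}$.

\paragraph{Consequences of the stratified margin.} All points of $\Net$ lie in the stratum of $w^*$, within distance $2\epsilon$ of it. Hence $D\subset\Dis(w^*,2\epsilon)$. Let $q$ be the probability that an episode of $\hat\pi$ visits $D$. Theorem~\ref{thm:strat} and Lemma~\ref{lem:regret} give
\begin{equation}\label{eq:q}
q\le H\mu_{\max}\lambda(D)\le C\epsilon,\qquad\|Q^*-Q^{\hat\pi}\|_\infty\le C\epsilon^2.
\end{equation}
A volume argument gives $\log|\Net|\le C\log T$. By maximality, some $w^\circ\in\Net$ has $\|w^\circ-w^*\|\le1/T$. The policy $\pi^\circ=\pi_{w^\circ}$ satisfies $\gap(s,\pi^\circ(s))\le2L/T$ for every $s$.

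\paragraph{Before the first visit.} Outside $D$, the policies $\hat\pi$ and $\pi^\circ$ agree. The block has $HT$ steps in expectation. So the steps of Step 3 that precede the first visit to $D$, including all steps of episodes that miss $D$, contribute at most $2LH$.

\paragraph{From the first visit on.} Let $m$ be the number of episodes of Step 3 that visit $D$, so that $\E m\le Tq$. In the $i$th of these, let $x_i$ be the first state in $D$ and let $b_i$ be the action that Exp4 chooses there. The expected sum of the gaps from this step to the end of the episode is $\max_aQ^*(x_i,a)-Q^{\hat\pi}(x_i,b_i)$. By \eqref{eq:q}, this is at most
\begin{equation}\label{eq:visit}
2L/T+C\epsilon^2+Q^{\hat\pi}(x_i,\pi^\circ(x_i))-Q^{\hat\pi}(x_i,b_i).
\end{equation}

To apply the guarantee for Exp4, generate each episode in advance. First draw its trajectory under $\hat\pi$ up to the first visit to $D$. Then, for each action, draw a continuation that takes this action and follows $\hat\pi$. These draws do not depend on the choices of Exp4. Given them, $m$, the contexts and the loss vectors are fixed.

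A continuation has exactly $t+1$ steps with probability $(1-\gamma)\gamma^t$. So the last reward of a continuation from $(x,a)$ has mean $Q^{\hat\pi}(x,a)/H$. Given $x_i$ and the past, $b_i$ is independent of the current continuations. Therefore
\[
\E\sum_{i=1}^m\big(Q^{\hat\pi}(x_i,\pi^\circ(x_i))-Q^{\hat\pi}(x_i,b_i)\big)\le4H\,\E\sqrt{m|\A|\log|\Net|}\le C\sqrt{T\epsilon\log T}.
\]

Summing \eqref{eq:visit} and adding the earlier terms, the regret of the block is at most
\[
C\big(n+T\epsilon^3+\sqrt{T\epsilon\log T}\big)\le C\,T^{2/5}\log T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
We again use doubling blocks. It suffices to obtain regret $O(\log^3T)$ in a block of large length $T$. Let $n=\lceil\log^3T\rceil$. Since $\mu$ has a positive density, uniform exploration gives a sample that satisfies Assumption~\ref{ass:support}. For such a sample of size $n$, Lemma~\ref{lem:est} with $z=\sqrt{\log T}$ has failure probability $O(1/T)$. Events of this probability contribute $O(1)$ to the regret, and we discard them.

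\paragraph{Removing unused actions.} Explore uniformly for $n$ episodes to find $j^*$. By Lemma~\ref{lem:pieces}(iii), this determines $\A^*=\{a:\lambda(\pi^*=a)>0\}$. Delete all other actions. By continuity, $\max_{a\in\A^*}Q^*(\cdot,a)=\max_{a\in\A}Q^*(\cdot,a)$. So the restricted MDP has the same optimal value, its optimal quality function is the restriction of $Q^*$, and its greedy policy equals $\pi^*$ almost everywhere. The restrictions of the functions in $\F$ form an analytic class. From now on we work with the restricted MDP and with pieces of the restricted class. Thus $\pi^*$ uses every action on a set of positive measure.

Explore uniformly for another $n$ episodes. This finds a piece $K\ni w^*$ and a point $w_0\in K$ with $\|w_0-w^*\|\le C\sqrt{(\log T)/n}$.

\paragraph{On-policy identification.} For $w\in K$, let
\[
\Err^*(w)=\max_a\sup_x\Big|\int(f_w-Q^*)(s,a)\,\ind\{s\le x,\ \pi^*(s)=a\}\,d\mu(s)\Big|.
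\]
An analytic function on $\S$ that vanishes on a set of positive measure vanishes identically. So $\Err^*(w)=0$ only if $w=w^*$.

We claim that $\Err^*(w)\ge c\|w-w^*\|$ on $K$. If not, the argument for \eqref{eq:growth} gives a limit $v$ as in Lemma~\ref{lem:pieces}(ii) such that each $v(\cdot,a)$ vanishes almost everywhere on $\{\pi^*=a\}$. But $v=u^\top\nabla_wf_{w^*}$ for a unit vector $u$, so $v$ is analytic in $s$. Hence $v=0$, a contradiction.

\paragraph{Policy iteration.} For $m=0,1,\dots$, play $\pi_m=\pi_{w_m}$ for $n_m=2^mn$ episodes. From each episode, record the first state $s_i$, the first action $a_i$, and $y_i=Hr_{\mathrm{last}}$. The conditional mean of $y_i$ is $Q^{\pi_m}(s_i,a_i)$. Let $w_{m+1}$ minimize over $K$ the criterion
\[
\hat\Err_m(w)=\max_a\sup_x\Big|\frac1{n_m}\sum_i(f_w(s_i,a_i)-y_i)\,\ind\{s_i\le x,\ a_i=a\}\Big|.
\]

Write $e_m=\|w_m-w^*\|$ and $\eta_m=\sqrt{(\log T)/n_m}$. Theorem~\ref{thm:strat} gives $\mu(\pi_m\ne\pi^*)\le Ce_m$, and Lemma~\ref{lem:regret} gives $\|Q^{\pi_m}-Q^*\|_\infty\le Ce_m^2$. The argument for \eqref{eq:conc} applies to $\hat\Err_m$, with a constant that does not depend on $\pi_m$. So there is a constant $C_1$ such that, with conditional probability at least $1-T^{-2}$,
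\[
|\hat\Err_m(w)-\Err^*(w)|\le C_1\big(\eta_m+e_m^2+e_m\|w-w^*\|\big)\quad\text{for all }w\in K.
\]
Comparing $w_{m+1}$ with $w^*$ gives
\[
c\,e_{m+1}\le C_1\big(2\eta_m+2e_m^2+e_me_{m+1}\big).
\]
If $C_1e_m\le c/8$, it follows that $e_{m+1}\le\frac27e_m+3C_1\eta_m/c$. We have $\eta_m=\sqrt2\,\eta_{m+1}$, $e_0\le C\eta_0$ and $\eta_0\le1/\log T$. By induction, for large $T$, $e_m\le C_2\eta_m$ for all $m$, where $C_2$ does not depend on $T$.

By Lemma~\ref{lem:regret}, phase $m$ has regret at most $Cn_me_m^2\le C\log T$. There are $O(\log T)$ phases, and exploration costs at most $4Hn=O(\log^3T)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, constants depend only on $\gamma$. Let $\theta$ and $\theta'=\theta+\epsilon$ both lie in $[-1/2,1/2]$. In $M_{k,\theta}$ the optimal value is zero and the gap is $\gap_\theta=-r_\theta$. All mean rewards lie in $[-1/2,0]$. So the Kullback--Leibler divergence between the two reward distributions at $(s,a)$ is at most $\frac43(r_\theta-r_{\theta'})^2(s,a)$.

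\paragraph{Information costs regret.} Write $r_\theta(s,a)=-x^k/8$ and $r_{\theta'}(s,a)=-y^k/8$, where $x,y\ge0$ and $|x-y|\le\epsilon$. If $|s^{(1)}-\theta|\le2\epsilon$, then $x,y\le3\epsilon$. Otherwise, either $x=y=0$, or $x>2\epsilon$ and
\[
(x^k-y^k)^2\le Cx^{2k-2}\epsilon^2\le Cx^k\epsilon^k,
\]
where the last step uses $k\le2$. In all cases,
\[
(r_\theta-r_{\theta'})^2(s,a)\le C\epsilon^k\gap_\theta(s,a)+C\epsilon^{2k}\,\ind\{|s^{(1)}-\theta|\le2\epsilon\}.
\]
States are uniform whatever the learner does, and the law of the episode lengths does not depend on $\theta$. By the chain rule, the divergence between the laws of the first $T$ episodes under $\theta$ and $\theta'$ is at most
\[
C\epsilon^k\Reg_T(\theta)+CT\epsilon^{2k+1}.
\]
Take $\epsilon=T^{-1/(2k+1)}$ and suppose that $\Reg_T(\theta)\le\epsilon^{-k}$. The divergence is then at most a constant $C'$.

\paragraph{Two points.} Fix an episode. With probability $\epsilon/6$, independently of the past, the first coordinate of its initial state lies in the middle third of $[\theta,\theta']$. On this event, action $0$ has gap at least $(\epsilon/3)^k/8$ under $\theta$, and action $1$ has at least this gap under $\theta'$. By the Bretagnolle--Huber inequality, the conditional probabilities of these two mistakes sum to at least $\frac12e^{-C'}$. Summing over episodes, there is $c\in(0,1]$ such that
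\[
\Reg_T(\theta)+\Reg_T(\theta')\ge3c\,T\epsilon^{k+1}=3c\,T^{k/(2k+1)}.
\]

\paragraph{Fixed instances.} Let $\Theta_m$ be the measurable set of $\theta$ with $\Reg_T(\theta)\le c\,T^{k/(2k+1)}$ for all $T\ge m$. We have shown that $\Theta_m$ contains no two points at distance $T^{-1/(2k+1)}$, for any $T\ge m$. By Steinhaus's theorem, a set of positive measure contains pairs at every sufficiently small distance. So each $\Theta_m$ is null, which proves (a).

For (b), take $k=1$ and $\epsilon=n^{-1/2}$. The divergence between the two samples is at most $Cn\epsilon^2=C$. Apply the two-point argument to the first step of the returned policy. It shows that the two average regrets sum to at least $3c\epsilon^2=3c/n$, after decreasing $c$ if necessary. Steinhaus's theorem finishes the proof as before.
\end{proof}

\section{Concluding Remarks}

We showed that, with bounded densities and full support or reachability, tameness of $Q^*$ is enough for fast rates. No margin or completeness condition is needed. The optimal rates at every instance are $1/n$ offline and, up to a logarithm, $T^{2/5}$ online. Both follow from one geometric fact: along the right stratum, the decision boundary moves in proportion to the estimation error. The online rate is slower than the sum of the offline rates because the boundary can move without changing the values of the optimal actions. Analyticity rules this out when the initial density is positive.

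Several questions remain. For plain ReLU networks, our results place the optimal online exponent in $[1/3,2/5]$ without determining it. We have not treated offline data that cover only an optimal policy. It would also be useful to find classes for which $N$ is small and the stratified projection can be computed efficiently.

\end{document}
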